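# Approximate Subspace Invariance of Logistic Koopman Dictionaries: One Redundant Measurement Suffices for Sampled Dissipative Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Koopman model is reliable when the span of its dictionary is nearly invariant. Johnson, Balakrishnan and Yeung studied State-Inclusive Logistic Lifting (SILL) dictionaries as an explicit substitute for those learned by deep networks, and asked how many measurements an accurate model needs. We measure invariance by the worst relative error over the entire span, in the supremum norm. Consider a continuous map sending a compact domain of $\mathbb R^n$ into its interior, observed through linear measurements that still determine the state when any one is lost. Generically, $n+1$ measurements qualify. We prove that SILL dictionaries then match, to any tolerance, the invariance error of every continuous state-inclusive dictionary. We also determine exactly which maps allow this error to be arbitrarily small. They include all sampled flows on trapping regions, whether multistable or chaotic. The main tool is a universal approximation theorem for subspaces: up to a boundary layer, the whole span of a SILL dictionary can be made to approximate any prescribed finite-dimensional state-inclusive space. These are existence results, and the dictionaries constructed are ill-conditioned. The case of exactly $n$ measurements remains open.

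## 1 Introduction

The Koopman operator describes a nonlinear system through its linear action on functions of the state [15]. Computation requires a finite list of such functions, called a dictionary. Extended dynamic mode decomposition (EDMD) fits a matrix to a given dictionary [18], while deepDMD trains the dictionary as the output of a neural network [19]. Both aim at a span that contains the state and is invariant. Exact invariance is impossible for typical multistable systems [2, 14], so the question is which dictionaries can be nearly invariant.

The features learned by deepDMD often look sigmoidal. This led Johnson and Yeung [11] to the SILL dictionary, whose nonlinear elements are products of logistic functions. Johnson, Balakrishnan and Yeung [9, 10] proposed that such dictionaries are approximately invariant, and that this explains the success of deepDMD. Their estimates concern one dictionary function at a time. They combine a pointwise limit in steepness with an average over random parameters that decays like $2^{-m}$ in the number $m$ of measurements. Under that average the dictionary functions themselves have size $2^{-m}$, so the relative error on the span is left undetermined. The conclusion of [9] asks how many measurements are needed.

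General theory does not settle the matter. EDMD with growing dictionaries converges on each fixed observable [12], which does not make the spans nearly invariant. Worst-case measures of invariance can certify or prune a given dictionary [4, 8, 16], but do not say whether a class contains a good one. Universal approximation theorems [13] place desired functions near a span without controlling the rest of that span. A neural network discards the rest through its output layer. A SILL dictionary has no output layer: every unit is an observable whose evolution must be modeled.

We show that one redundant linear measurement can replace the output layer. For maps that send the domain into its interior, SILL dictionaries with $n+1$ generic measurements are, to any tolerance, as invariant as any continuous state-inclusive dictionary. For sampled flows on trapping regions, their error can be made arbitrarily small, and their EDMD operators approximate that of any such dictionary in norm. Since at least $n$ linear measurements are needed to contain the state, this answers the question of [9] to within one measurement in this setting. To our knowledge, invariance of the whole span was not previously established for SILL dictionaries with any number of measurements.

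Section 2 states the problem and Section 3 fixes notation. Section 4 describes the dictionary. Section 5 shows that it can imitate any other dictionary. Section 6 identifies the systems that have a nearly invariant dictionary and combines the two steps. Section 7 concludes. The longer proofs are in the Appendix.

## 2 The Koopman Learning Problem

Let $X\subset\mathbb R^n$ be the closure of a nonempty bounded connected open set. We study

$$x_{k+1}=T(x_k),\tag{1}$$

where $T:X\to X$ is continuous. The Koopman operator $\mathcal Kg=g\circ T$ has norm one on the real space $C(X)$ with the supremum norm $\|\cdot\|$.

We call $T$ *dissipative* if $T(X)\subset\operatorname{int}X$. The main example is a *sampled dissipative flow*: the time-$\tau$ map, $\tau>0$, of a Lipschitz vector field whose flow carries $X$ into its interior. Such a map is bi-Lipschitz by Grönwall's inequality.

### 2.1 Learning Koopman operators from data

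The measurements are $y=Hx$, with $H\in\mathbb R^{m\times n}$. A dictionary is a finite list of continuous functions of $y$, and we regard its span $V$ as a subspace of $C(X)$. A space is *state-inclusive* if it is finite-dimensional and contains $1,x_1,\dots,x_n$.

Suppose $\mathcal K$ is bounded on $L^2(\operatorname{int}X)$, as it is for bi-Lipschitz $T$. With uniformly sampled states, the large-data limit of EDMD is $P_V\mathcal KP_V$, where $P_V$ is the orthogonal projection onto $V$ [12].

### 2.2 Problem Statement

A model on $V$ is a linear map $K:V\to V$. Its error, and the *closure error* of $V$, are

$$e(K)=\max_{g\in V,\ \|g\|\le1}\|\mathcal Kg-Kg\|,\qquad \delta(V)=\min_K e(K)\le 1.\tag{2}$$

This is a supremum-norm relative of the invariance proximity of [8], normalized by $\|g\|$ rather than $\|\mathcal Kg\|$. The identity $\mathcal K^k-K^k=\sum_{j<k}\mathcal K^{k-1-j}(\mathcal K-K)K^j$ gives

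$$\|g\circ T^k-K^kg\|\le\big((1+e(K))^k-1\big)\|g\|\qquad(g\in V).\tag{3}$$

One matrix therefore predicts every observable in the span, from every initial state, for a number of steps of order $1/e(K)$. The problem is to make $\delta(V)$ small within a given class of dictionaries.

### 2.3 Finite Closure

**Definition 1.** A class of state-inclusive dictionaries *closes* $T$ if the infimum of $\delta(V)$ over the class is zero.

Uniform finite approximate closure, as defined in [9, 11], bounds the residual of each listed function. A bound on $\delta(V)$ gives the discrete-time form of that property, with no exceptional set of states. It also covers all linear combinations, and rescaling the dictionary cannot improve it.

**Example 1.** Density in $C(X)$ does not make a growing family nearly invariant. Let $\Pi_d$ be the polynomials of total degree at most $d$. Suppose $T$ is differentiable at an interior fixed point and its derivative there has spectral radius greater than one. Then $\liminf_{d\to\infty}\delta(\Pi_d)>0$, as shown in Appendix B. This applies, for instance, to a toggle switch with an interior saddle.

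## 3 Notation

1. The integers $n$, $m$ and $N_L$ count state coordinates, measurements and conjunctive logistic functions.
2. For $p\in\{2,\infty\}$, $\|g\|_p$ is the $L^p$ norm on $\operatorname{int}X$ and $\|g\|_{p,Q}$ is the norm on $Q$. For $p=\infty$ these are suprema, and we omit $p$.
3. An *exponential sum with $R$ terms* is a function $\sum_{t=1}^Rb_te^{\theta_t\cdot x}$, with $R\ge1$, $b_t\in\mathbb R$ and $\theta_t\in\mathbb R^n$. These sums are dense in $C(X)$ by the Stone–Weierstrass theorem.
4. An *Auerbach basis* satisfies $\|g_i\|=1$ and $\max_i|c_i|\le\|\sum_ic_ig_i\|$. Every finite-dimensional normed space has one.

## 4 The SILL Dictionary with Redundant Measurements

Following [9], a conjunctive logistic function is

$$\Lambda(y;\mu,\alpha)=\prod_{i=1}^m\frac1{1+e^{-\alpha_i(y_i-\mu_i)}},\qquad \mu,\alpha\in\mathbb R^m.\tag{4}$$

A SILL dictionary consists of $1$, the measurements, and $N_L\ge0$ such functions, each with its own centers $\mu$ and steepnesses $\alpha$. As in [9], the steepnesses may have either sign. We impose no ordering on the centers and do not require the dynamics to lie in the span.

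**Assumption 1.** The matrix $H$ has rank $n$ after the deletion of any one row.

This holds for generic $H$ whenever $m\ge n+1$. A concrete example is $y=(x_1,\dots,x_n,\ x_1+\dots+x_n)$.

## 5 Approximate Subspace Invariance of the SILL Dictionary: Step 1

The first step involves no dynamics. It describes the entire span of a suitable set of conjunctive logistic functions.

**Theorem 1 (universal approximation of subspaces).** *Suppose Assumption 1 holds. Let $w_1,\dots,w_d\in C(X)$, let $Q\subset\operatorname{int}X$ be compact, and let $\kappa>0$. There are conjunctive logistic functions $\Lambda_1,\dots,\Lambda_{N_L}$ with*

$$\operatorname{span}\{\Lambda_1,\dots,\Lambda_{N_L}\}=\operatorname{span}\{w_1',\dots,w_d'\}\oplus J,\qquad \|w_l'-w_l\|\le\kappa,\tag{5}$$

*where every $g\in J$ satisfies*

$$\|g\|_{p,Q}\le\kappa\|g\|_p\qquad(p=2,\infty).\tag{6}$$

*If the $w_l$ lie within $\kappa/2$ of exponential sums with $R$ terms in total, one can take $N_L\le3\cdot2^nR$, whatever $Q$ is.*

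The mechanism is easiest to see for $n=2$. Take nearly saturated logistic factors $1-\eta h_a(x_1)$ and $1-\eta h_b(x_2)$, and form their products along the edges of an even cycle. In the alternating sum around the cycle, the terms of order $1$ and $\eta$ cancel. The coefficient of $\eta^2$ can be made to approximate any function. Every other combination is dominated by a lower-order term of the form $u(x_1)+v(x_2)$. The redundant measurement supplies a common factor $e^{-A(x_1+x_2)}$, which concentrates every function of that form near the boundary.

A dissipative map never enters a sufficiently thin boundary layer, so its Koopman operator nearly annihilates $J$. This gives two consequences.

**Corollary 1.** *Let $T$ be dissipative and suppose Assumption 1 holds. For every state-inclusive $W\subset C(X)$ and every $\varepsilon>0$, some SILL dictionary has a span $V$ with $\delta(V)\le\delta(W)+\varepsilon$.*

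**Corollary 2.** *If, in addition, $\mathcal K$ is bounded on $L^2(\operatorname{int}X)$, the same $V$ can be chosen so that*

$$\|P_V\mathcal KP_V-P_W\mathcal KP_W\|_{L^2\to L^2}\le\varepsilon .$$

The space $W$ may be the output of a network of any depth. Corollary 2 thus gives a precise sense in which SILL dictionaries model deepDMD, as proposed in [9].

## 6 Approximate Subspace Invariance of the SILL Dictionary: Step 2

By Corollary 1, it remains to decide whether any dictionary has small closure error.

### 6.1 Existence of nearly invariant subspaces

**Definition 2.** The map $T$ has a *folded core* if $T^{k+1}(X)=T^k(X)$ for some $k\ge0$ and $T$ is not injective on this set.

An injective map has no folded core. The dissipative map $x\mapsto3.9x(1-x)$ on $[0.01,0.99]$ has one.

**Theorem 2.** *Let $T:X\to X$ be continuous.*

*(a) Suppose $T$ has no folded core. Let $G\subset C(X)$ have finite dimension $q\ge1$, and let $0<\varepsilon\le1$. Some finite-dimensional $W\supset G$ carries a model with $e(K)\le\varepsilon$. If the sets $T^k(X)$ are all distinct, one can take $K$ nilpotent and $\dim W\le C_0\,q\,\varepsilon^{-1}\log(2q/\varepsilon)$, with $C_0$ absolute.*

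*(b) If $T$ has a folded core, then $\delta(W)$ is bounded away from zero over all state-inclusive $W$.*

The property in (a) is a form of Halmos's quasitriangularity [7]. The proof adapts Hilbert space ideas to $C(X)$: slowly varying weights [1], absorption into an auxiliary copy of the model [17], and, for (b), an index obstruction [6].

### 6.2 Error of the final model

**Theorem 3.** *Let $T$ be continuous and dissipative, and suppose Assumption 1 holds. The following are equivalent:*

1. *SILL dictionaries close $T$.*
2. *The class of all continuous state-inclusive dictionaries closes $T$.*
3. *$T$ has no folded core.*

*In particular, $n+1$ generic linear measurements suffice for every sampled dissipative flow. If $T$ is bi-Lipschitz and $0<\varepsilon\le1/2$, closure error at most $\varepsilon$ is achieved with*

$$N_L\le\exp\big(C\varepsilon^{-1}\log(1/\varepsilon)\big),\tag{7}$$

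*where $C$ depends only on $X$ and $T$.*

**Proof.** Corollary 1 shows that 1 and 2 are equivalent. Theorem 2 shows that 2 and 3 are equivalent. The bound (7) is proved in Appendix A.4. ∎

**Remark 1.** For a sampled dissipative flow, the proof produces a nilpotent $K$ on the SILL span with $e(K)\le\varepsilon$, even if the flow is chaotic. Small closure error justifies the forecasts (3). It does not by itself justify reading stability from the eigenvalues of $K$.

### 6.3 Trading dictionary size for measurements

With many measurements, the boundary layer can be removed and dissipativity is no longer needed. Call a sequence of nonzero rows $H_1,H_2,\dots$ *rich* if every nonempty open subset of $\mathbb R^n$ meets the line $\mathbb RH_j$ for infinitely many $j$. Independent standard Gaussian rows are almost surely rich.

**Theorem 4.** *Take as measurements the first $m$ rows of a rich sequence. Let $W$ be state-inclusive and contain $e^{y_1}$, and let $0<\kappa<1$. For all large $m$ there is a SILL dictionary with $N_L=\dim W-n-1$ whose span is $\Theta W$, where $\Theta$ is linear and $\|\Theta w-w\|\le\kappa\|w\|$.*

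*Consequently, if $T$ has no folded core and $0<\varepsilon\le1$, then for all large $m$ some SILL dictionary has closure error at most $\varepsilon$. If $T$ is injective and dissipative, one can take $N_L\le C_1n\varepsilon^{-1}\log(2n/\varepsilon)$, with $C_1$ absolute.*

The required $m$ depends on $W$ and $\kappa$, or on $T$ and $\varepsilon$, and on the sequence. We do not estimate it.

## 7 Conclusion

For dissipative maps with redundant linear measurements, restricting to SILL dictionaries costs nothing in achievable closure error. That error can be made arbitrarily small exactly when there is no folded core. This confirms, in a discrete-time form that covers the whole span, the approximate invariance proposed in [9]. The construction rests on saturation and cancellation, whereas the argument of [9] rests on steepness.

Three questions remain. We do not know whether $m=n$ suffices. With a fixed number of measurements we treat the sampled operator, at any positive sampling interval, but not the generator. Finally, our dictionary functions are nearly linearly dependent, and we do not show that training finds them or that they tolerate noise.

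## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

Limits of spans of product functions are familiar from the theory of border rank [3]. Alternating sums that annihilate functions of fewer variables appear in [5], and differencing in a steepness parameter is used in [13].

**Normalization.** Reorder the measurements and change coordinates linearly so that $y_i=x_i$ for $i\le n$. By Assumption 1, each $x_i$ occurs in at least one of $y_{n+1},\dots,y_m$. A generic combination of these measurements therefore involves every $x_i$. Rescaling the coordinates preserves the class of one-variable logistic functions. So we may assume that the first $n$ factors in (4) are arbitrary logistic functions of $x_1,\dots,x_n$, and that $x_1+\dots+x_n$ is a combination of the other measurements.

Let $\mathcal A$ be the closure in $C(X)$ of the set of scalar multiples of conjunctive logistic functions. For $b>0$ and $\gamma\ne0$, the function $(1+be^{\gamma t})^{-1}$ is logistic. Also $b(1+be^{\gamma t})^{-1}\to e^{-\gamma t}$ locally uniformly as $b\to\infty$, and zero steepness gives a constant. Hence

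$$e^{-A(x_1+\dots+x_n)}\prod_{i=1}^n(1+b_ie^{\gamma_ix_i})^{-1}\in\mathcal A\qquad(A\in\mathbb R,\ b_i>0,\ \gamma_i\ne0).\tag{A.1}$$

**Reduction.** Choose exponential sums $E_l$ with $R_l$ terms such that $\|E_l-w_l\|\le\kappa/2$, and put $R=\sum_lR_l$. It suffices to find $N_L\le3\cdot2^nR$ linearly independent functions $E_1',\dots,E_d',g_1,\dots,g_{N_L-d}$ with these properties:

- (i) $\|E_l'-E_l\|<\kappa/2$.
- (ii) The space $J_0=\operatorname{span}\{g_j\}$ satisfies (6) with $\kappa/2$ in place of $\kappa$.
- (iii) For every tolerance, the span of some $N_L$ members of $\mathcal A$ contains approximations of all $N_L$ functions.

Indeed, the members of $\mathcal A$ in (iii) can be replaced by conjunctive logistic functions. For a small tolerance the approximants are linearly independent, so by counting dimensions they form a basis of the *whole* span. Since $J_0$ is finite-dimensional, (i) and (ii) then give (5) and (6).

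**Case 1: $n\ge2$.**

*The boundary layer.* Choose $r>0$ with $Q-[0,r]^n\subset\operatorname{int}X$, and put $\rho=e^{-A(x_1+\dots+x_n)}$. Let $\mathcal G$ consist of the finite sums of continuous functions on $\mathbb R^n$, each independent of at least one coordinate. Every $h\in\mathcal G$ satisfies

$$\sum_{I\subset\{1,\dots,n\}}(-1)^{|I|}h(x-r\mathbf 1_I)=0,$$

where $\mathbf 1_I$ is the indicator vector of $I$. For $g=\rho h$ this reads

$$g(x)=-\sum_{I\ne\emptyset}(-e^{-Ar})^{|I|}g(x-r\mathbf 1_I).$$

Thus $\|g\|_{p,Q}\le((1+e^{-Ar})^n-1)\|g\|_p$. Fix $A$ so that this constant is at most $\kappa/2$. Then every subspace of $\rho\mathcal G$ satisfies (ii).

*Encoding the targets.* A *label* is a tuple $f=(f_1,\dots,f_n)$ with entries $f_i=b_ie^{\gamma_ix_i}$, $b_i\ge0$. To a path of labels $f^0,\dots,f^s$ assign the function

$$\Phi=\sum_{k=1}^s\omega_k\prod_{i=1}^n(f_i^k-f_i^{k-1}),\qquad\omega_k=(-1)^{(n+1)k}.\tag{A.2}$$

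A step from the zero label to $f$ has product $f_1\cdots f_n$. A step from $(f_1,0,\dots,0)$ to $(0,f_2,\dots,f_n)$ has product $-f_1\cdots f_n$. So one step can contribute any exponential term with either sign.

Any two labels can be joined by two steps that contribute zero: first change only the first entry, then only the others. This uses $n\ge2$. Hence the exponential sum $E_l/\rho$ has the form (A.2) for a path with $s_l=3R_l-2$ steps.

Perturb the labels of all $d$ paths so that every coefficient is positive and, for each $i$, all exponents in position $i$ are nonzero and pairwise distinct. Call the resulting functions $\Phi_l$. For a small perturbation, $E_l'=\rho\Phi_l$ satisfies (i).

*The index set.* For each path $l$, level $0\le k\le s_l$ and coordinate $i$, introduce a vertex $v=(l,k,i)$. Let $f_v$ be the corresponding label entry. A *facet* of step $k$ is a set of $n$ vertices of that path, one for each $i$, each on level $k-1$ or $k$. Within a path, let $F_k$ be the facet lying entirely on level $k$. The only facets shared by two steps are the $F_k$ with $0<k<s_l$.

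Delete these shared facets, and let $\mathcal F$ be the set of remaining facets of all paths. Put $N_L=|\mathcal F|\le3\cdot2^nR$. For $c\in\mathbb R^{\mathcal F}$ and a set of vertices $B$, write $c(B)=\sum_{F\supset B}c_F$. In indeterminates $t_v$,

$$\sum_Fc_F\prod_{v\in F}(1+t_v)=\sum_Bc(B)\prod_{v\in B}t_v.\tag{A.3}$$

Define $Z_j=\{c: c(B)=0\text{ whenever }|B|<j\}$. Then

$$\mathbb R^{\mathcal F}=Z_0\supset Z_1\supset\dots\supset Z_n\supset Z_{n+1}=\{0\}.$$

*The space $Z_n$.* Fix a path, and temporarily allow coefficients on its deleted facets. Let $o_k$ be the coefficient vector of the polynomial $\prod_i(t_{(l,k,i)}-t_{(l,k-1,i)})$. This polynomial is unchanged when $1$ is added to every variable. By (A.3), $o_k(B)=0$ for $|B|<n$.

Put $z_l=\sum_k\omega_ko_k$. Its coefficient on a deleted facet $F_k$ is $\omega_k+(-1)^n\omega_{k+1}=0$. Hence $z_l$ is a nonzero element of $Z_n$.

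We claim that $z_1,\dots,z_d$ form a basis of $Z_n$. Their supports are disjoint, so only spanning needs proof. Restrict $c\in Z_n$ to one path, with $s$ steps, and extend it by zero on the deleted facets. It still satisfies $c(B)=0$ for $|B|=n-1$, because a nonempty $B$ lies in facets of at most one path.

Choose $a_s,a_{s-1},\dots,a_1$ in turn so that $c'=c-\sum_ka_ko_k$ vanishes on $F_s,\dots,F_1$. Suppose $c'\ne0$. Among facets with $c'_F\ne0$, choose one whose levels have the largest sum. Remove a vertex of lowest level from $F$, and call the remaining set $B$.

Either $F=F_0$, or $F$ meets two levels and $B$ retains a vertex on the upper one. In both cases every other facet containing $B$ has a larger sum of levels. Therefore $c'(B)=c'_F\ne0$, a contradiction.

Thus $c=\sum_ka_ko_k$. Vanishing on the deleted facets forces $a_k+(-1)^na_{k+1}=0$, so $c$ is a multiple of $z_l$. This proves the claim.

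*The limit.* For $\eta>0$ and $F\in\mathcal F$, let

$$\Lambda_F=\rho\prod_{v\in F}(1+\eta f_v)^{-1}.$$

These functions lie in $\mathcal A$ by (A.1). Write $(1+\eta f_v)^{-1}=1-\eta h_v$, where $h_v\to f_v$ uniformly on $X$ as $\eta\to0$. For $c\in Z_j$, (A.3) gives

$$(-\eta)^{-j}\sum_Fc_F\Lambda_F\longrightarrow\rho L_j(c),\qquad L_j(c)=\sum_{|B|=j}c(B)\prod_{v\in B}f_v.\tag{A.4}$$

As $B$ ranges over subsets of facets, the products $\prod_{v\in B}f_v$ are positive multiples of exponentials with distinct exponent vectors. They are therefore linearly independent on $X$. It follows that the kernel of $L_j$ on $Z_j$ is $Z_{j+1}$. It also follows that the sum of the spaces $L_j(Z_j)$, $0\le j\le n$, is direct. Its dimension is thus $N_L$.

By (A.2), $L_n(z_l)=\Phi_l$, so $E_1',\dots,E_d'$ form a basis of $\rho L_n(Z_n)$. The space $J_0=\bigoplus_{j<n}\rho L_j(Z_j)$ lies in $\rho\mathcal G$ and hence satisfies (ii). Finally, (A.4) gives (iii).

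**Case 2: $n=1$.** Translate so that $X=[0,a]$ and $Q\subset[r,a]$ with $r>0$. Put $s_l=2R_l-1$. Assigning each term to an index of suitable parity, write

$$E_l=-\sum_{j=0}^{s_l}(-1)^j\binom{s_l}{j}b_{lj}e^{\theta_{lj}x},\qquad b_{lj}\ge0.$$

Perturb so that all $b_{lj}$ are positive and all $\theta_{lj}$ are distinct. This gives functions $E_l'$ satisfying (i). For $A>\max|\theta_{lj}|$, the $2R$ functions

$$\Lambda_{lj}=e^{-(lA+j\eta)x}\big(1+\eta^{s_l-1/2}b_{lj}e^{(\theta_{lj}+lA)x}\big)^{-1}$$

belong to $\mathcal A$. For $0\le k\le s_l$ and $\eta\to0$,

$$\sum_{j=0}^k(-1)^j\binom kj\Lambda_{lj}=e^{-lAx}(1-e^{-\eta x})^k-\eta^{s_l-1/2}\Big(\sum_{j=0}^k(-1)^j\binom kjb_{lj}e^{\theta_{lj}x}+o(1)\Big).$$

For $k<s_l$, division by $\eta^k$ gives the limit $x^ke^{-lAx}$. For $k=s_l$, division by $\eta^{s_l-1/2}$ gives the limit $E_l'$. These $2R$ limits are linearly independent, and (iii) holds.

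Here $J_0=\{h(Ax):h\in D\}$, where $D=\operatorname{span}\{z^ke^{-lz}:1\le l\le d,\ k<s_l\}$ does not depend on $A$. Since $D$ is finite-dimensional, the ratio $\|h\|_{L^p[Ar,\infty)}/\|h\|_{L^p[0,Aa]}$ tends to zero uniformly over nonzero $h\in D$ as $A\to\infty$. Fixing $A$ large before letting $\eta\to0$ gives (ii). ∎

### A.2 Proofs of Corollaries 1 and 2

The following lemma holds for a continuous self-map of any compact space.

**Lemma 1.** *Let $T(X)\subset Q\subset X$ and $0<\kappa\le1/10$. Let $W,J\subset C(X)$ be finite-dimensional and let $\Theta:W\to C(X)$ be linear. Suppose that, for $w\in W$ and $g\in J$,*

$$\|\Theta w-w\|\le\kappa\|w\|,\qquad\|w\|_Q\ge(1-\kappa)\|w\|,\qquad\|g\|_Q\le\kappa\|g\|.$$

*If $K$ is a model on $W$ with $e(K)\le1$, then $K'(\Theta w+g)=\Theta Kw$ is a well-defined model on $\Theta W+J$, and $e(K')\le e(K)+19\kappa$.*

**Proof.** Let $v=\Theta w+g$. Then $\|g\|\le\|v\|+(1+\kappa)\|w\|$. Restricting to $Q$ gives

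$$(1-\kappa)\|w\|\le\|v\|+\kappa\|w\|+\kappa\|g\|.$$

Together these yield $(1-4\kappa)\|w\|\le(1+\kappa)\|v\|$. Hence $\|w\|\le(1+9\kappa)\|v\|\le2\|v\|$ and $\|g\|\le4\|v\|$. In particular, $v$ determines $w$. Now

$$\mathcal Kv-K'v=\mathcal K(\Theta w-w)+\mathcal Kg+(\mathcal K-K)w+(Kw-\Theta Kw).$$

Since $\|\mathcal Kg\|\le\|g\|_Q$ and $\|K\|\le2$, the four terms are bounded by $2\kappa$, $4\kappa$, $e(K)+9\kappa$ and $4\kappa$ times $\|v\|$. ∎

**Proof of Corollary 1.** An Auerbach basis and the Hahn–Banach theorem give a projection of $W$ onto the affine functions with norm at most $n+1$. Let $w_1,\dots,w_d$ be an Auerbach basis of its kernel. If $d=0$, take $V=W$. Otherwise, every $w\in W$ is an affine function plus $\sum_lc_lw_l$, with $|c_l|\le(n+2)\|w\|$.

Let $\kappa=\min(1/10,\varepsilon/19)$. The unit sphere of $W$ is equicontinuous and $\operatorname{int}X$ is dense in $X$. So there is a compact $Q\subset\operatorname{int}X$, containing $T(X)$, with $\|w\|_Q\ge(1-\kappa)\|w\|$ on $W$.

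Apply Theorem 1 with tolerance $\kappa/((n+2)d)$. Let $\Theta$ fix the affine functions and send $w_l$ to $w_l'$. The resulting SILL dictionary has span $V=\Theta W+J$, and Lemma 1 applies. ∎

**Proof of Corollary 2.** Repeat this construction with $\kappa\to0$ and with sets $Q$ that exhaust $\operatorname{int}X$. For $g\in J$ and $u\in L^2$, (6) gives

$$|\langle g,u\rangle|\le\big(\kappa\|u\|_2+\|u\|_{2,\operatorname{int}X\setminus Q}\big)\|g\|_2.$$

Apply this on the fixed finite-dimensional spaces $W$ and $\mathcal KW$. We obtain $P_JP_W\to0$ and $P_J\mathcal KP_W\to0$ in operator norm.

Also $P_{\Theta W}\to P_W$. The two summands of $V$ are therefore asymptotically orthogonal, and $P_V-P_W-P_J\to0$. Finally, $\mathcal Kg=\mathcal K(\mathbf 1_Qg)$, so (6) gives $\mathcal KP_J\to0$. Expanding $(P_W+P_J)\mathcal K(P_W+P_J)$ completes the proof. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $g_1,\dots,g_q$ be an Auerbach basis of $G$. Put

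$$\beta=\varepsilon/25,\qquad a_k=\frac{\beta}{2q}(1+\beta)^k,$$

and let $M$ be the least integer with $a_M\ge1/\beta$. Then $M+1\le C_0\varepsilon^{-1}\log(2q/\varepsilon)$.

**Case 1: the sets $T^k(X)$ are all distinct.** The set $T^M(X)\setminus T^{M+1}(X)$ is infinite. Otherwise it would be a nonempty proper open and closed subset of the connected set $T^M(X)$. Choose one preimage under $T^M$ of each of its points.

Partition $X$ into finitely many sets on which every $g_i\circ T^k$, $0\le k\le M$, varies by at most $a_0$. One of these sets contains $2^{q(M+1)}$ of the chosen preimages. Index them as $x_\sigma$ by the sign arrays $\sigma=(\sigma_{ki})$, where $0\le k\le M$ and $1\le i\le q$.

For $k\le M$, the point $T^kx_\sigma$ lies in $T^k(X)\setminus T^{k+1}(X)$, and the points $T^Mx_\sigma$ are distinct. So all the points $T^kx_\sigma$ are distinct and lie outside $T^{M+1}(X)$. By the Tietze theorem there are continuous $p_i:X\to[-1,1]$ that vanish on $T^{M+1}(X)$ and satisfy $p_i(T^kx_\sigma)=\sigma_{ki}$. Define

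$$\psi_{ki}=(g_i+a_kp_i)\circ T^k,\qquad W_0=\operatorname{span}\{\psi_{ki}\}.$$

Given $w=\sum c_{ki}\psi_{ki}$, choose $\sigma$ to match the signs of the coefficients. Then

$$2\|w\|\ge w(x_\sigma)-w(x_{-\sigma})\ge\sum_{k,i}(2a_k-a_0)|c_{ki}|\ge\sum_{k,i}a_k|c_{ki}|.\tag{A.5}$$

In particular, the $\psi_{ki}$ are linearly independent. Set $K_0\psi_{ki}=\psi_{k+1,i}$ for $k<M$, and $K_0\psi_{Mi}=0$.

For $k<M$, the residual $(\mathcal K-K_0)\psi_{ki}$ equals $-\beta a_k\,p_i\circ T^{k+1}$. For $k=M$ it equals $g_i\circ T^{M+1}$. In both cases its norm is at most $\beta a_k$. By (A.5), $e(K_0)\le2\beta$.

It remains to include $G$ exactly. We have

$$\Big\|\sum_ic_i\psi_{0i}\Big\|\ge(1-qa_0)\max_i|c_i|\ge\tfrac12\max_i|c_i|.$$

The Hahn–Banach theorem gives functionals $\varphi_i$ on $W_0$, of norm at most $2$, that are biorthogonal to the $\psi_{0i}$. Put

$$\Theta w=w-a_0\sum_i\varphi_i(w)p_i.\tag{A.6}$$

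Then $\|\Theta w-w\|\le\beta\|w\|$ and $\Theta\psi_{0i}=g_i$. Apply Lemma 1 with $Q=X$ and $J=\{0\}$. The space $W=\Theta W_0$ contains $G$, has dimension $q(M+1)$, and carries a nilpotent model with error at most $21\beta\le\varepsilon$.

**Case 2: $Y=T^{k_0}(X)=T^{k_0+1}(X)$ for some $k_0$.** Since there is no folded core, $S=T|_Y$ is a homeomorphism. The map $\pi=S^{-k_0}\circ T^{k_0}$ is the identity on $Y$ and satisfies $\pi\circ T=S\circ\pi$.

It suffices to find $W_Y\subset C(Y)$ containing $G|_Y$, with a model for $S$ of error at most $\varepsilon$. To see this, note that the functions $\mathcal K^j(g-g\circ\pi)$, for $g\in G$ and $j<k_0$, span an exactly invariant space $W_1$ whose members vanish on $Y$. Take $W=(W_Y\circ\pi)\oplus W_1$, which contains $G$, with the given model on the first summand and $\mathcal K$ on the second. Since $\|u\|_Y\le\|u\circ\pi+w_1\|$, the error is at most $\varepsilon$.

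We therefore work on $Y$. If $G|_Y=\{0\}$ there is nothing to prove. Otherwise, redefine $g_i$, $q$, $a_k$ and $M$ for $G|_Y$. If some positive power of $S$ is the identity, the functions $g_i\circ S^k$ span a finite-dimensional invariant space. If not, $S$ has arbitrarily long orbit segments without repetition.

Put $\nu=2M+1$ and choose an integer $M'\ge M+\nu+\nu/\beta$. Divide a long segment into blocks of length $2M'+1$, and apply the pigeonhole argument of Case 1 to their centers. This gives points $x_\sigma$, indexed by sign arrays $(\sigma_{ki})_{|k|\le M,\,i\le q}$, with two properties:

- Each $g_i\circ S^k$, $|k|\le M$, varies by at most $a_0$ among them.
- All the points $S^jx_\sigma$, $|j|\le M'$, are distinct.

Choose continuous $b_\sigma:Y\to[0,1]$ with $b_\sigma(x_\sigma)=1$ such that the functions $b_\sigma\circ S^{-j}$, $|j|\le M'$, have pairwise disjoint supports. Extend each sign array $\nu$-periodically in its first index. Let $\chi_j=1$ for $|j|\le M$, and $\chi_j=\max(0,1-(|j|-M)\beta/\nu)$ otherwise. Put

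$$p_i=\sum_\sigma\sum_j\chi_j\,\sigma_{ji}\,b_\sigma\circ S^{-j}.$$

Then $\|p_i\|\le1$ and $p_i(S^kx_\sigma)=\sigma_{ki}$ for $|k|\le M$. Since $|\chi_{j+\nu}-\chi_j|\le\beta$, we also have $\|p_i\circ S^\nu-p_i\|\le\beta$.

Define $\psi_{ki}=(g_i+a_{|k|}p_i)\circ S^k$ for $|k|\le M$. Inequality (A.5) holds with weights $a_{|k|}$. Let $K_0$ increase $k$ by one, cyclically. The residual of $\psi_{ki}$ has norm at most $\beta a_{|k|}$ for $k<M$, and at most $2+\beta a_M\le3\beta a_M$ for $k=M$. Thus $e(K_0)\le6\beta$. The correction (A.6) and Lemma 1 give $W_Y$, with error at most $25\beta=\varepsilon$.

**Part (b).** Let $Y=T^k(X)=T^{k+1}(X)$ be the folded core, and fix $0<s<1$. For $h\in C(X)$ we have $\|\mathcal Kh\|_Y=\|h\|_Y=\|\mathcal K^kh\|$. Hence $(1-s)\|\mathcal K^kh\|\le\|(s-\mathcal K)h\|$. Combining this with

$$s^kh=\mathcal K^kh+\sum_{j<k}s^{k-1-j}\mathcal K^j(s-\mathcal K)h$$

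gives $\|(s-\mathcal K)h\|\ge c_s\|h\|$, where $c_s=s^k(1-s)/2$. In particular, $s-\mathcal K$ has closed range.

Suppose state-inclusive spaces $W$ carry models of arbitrarily small error. Once $e(K)\le c_s/2$, the map $s-K$ is bounded below by $c_s/2$ on $W$. It is then onto $W$, because $W$ is finite-dimensional. So the coordinate function $x_i$ lies within $2e(K)\|x_i\|/c_s$ of the range of $s-\mathcal K$. Letting $e(K)\to0$ gives $x_i=(s-\mathcal K)h$ for some $h\in C(X)$.

Along any backward orbit $z_0,z_1,\dots$ with $Tz_j=z_{j-1}$, telescoping yields

$$h(z_0)=-\sum_{j\ge1}s^{j-1}x_i(z_j).$$

Since $T|_Y$ is onto and not injective, there are two backward orbits in $Y$ with the same $z_0$ and different $z_1$. Their series agree for every $s$ and every $i$. Letting $s\to0$ gives a contradiction. ∎

### A.4 Proof of the bound (7)

An injective dissipative map has $T(X)\ne X$, so its images $T^k(X)$ are all distinct. Use Case 1 of A.3 with $G$ the affine functions and accuracy $\varepsilon/2$. Below, $C$ denotes constants depending only on $X$ and $T$. Note that $1/\beta\le1/a_0\le2^M$.

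Fix a closed ball in $X\setminus T(X)$. Take the points $x_\sigma$ equally spaced on a segment in this ball, of length $e^{-CM}$. For $C$ large, each $g_i\circ T^k$ varies by at most $a_0$ on the segment. By injectivity, the points $T^Mx_\sigma$ are distinct and lie outside $T^{M+1}(X)$, so this choice is admissible.

The ball has positive distance from $T(X)$, and $T$ is bi-Lipschitz. Hence, after increasing $C$, the points $T^kx_\sigma$ are at least $e^{-CM}$ from each other and from $T^{M+1}(X)$. We can thus choose the $p_i$ with Lipschitz constant at most $e^{CM}$. By (A.5) and (A.6), every $w\in W$ has Lipschitz constant at most $e^{CM}\|w\|$.

The proof of Corollary 1, with accuracy $\varepsilon/2$, requires approximating at most $(n+1)(M+1)$ unit vectors of $W$ to a tolerance no smaller than $e^{-CM}$. Extend each to a Lipschitz function on a cube containing $X$. Use Bernstein polynomials of degree $D$ in each of the variables $e^{x_1},\dots,e^{x_n}$. They have error at most $e^{CM}D^{-1/2}$, and they are exponential sums with $(D+1)^n$ terms. Thus $R\le e^{CM}$ suffices, and Theorem 1 gives (7). ∎

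### A.5 Proof of Theorem 4

Complete $1,x_1,\dots,x_n,e^{y_1}$ to a basis of $W$ by adding $w_1,\dots,w_d$, and approximate each $w_l$ by an exponential sum. By richness, each exponent vector can be approximated by $\gamma_jH_j$ with $\gamma_j\ne0$, using a different index $j\ge2$ each time. Put $\gamma_j=1$ for unused indices. For all large $m$, each $w_l$ is then as close as desired to a sum

$$E_l=\sum_{j=2}^mb_{lj}e^{\gamma_jy_j}.$$

Choose $t>0$ so small that $E_0=e^{y_1}+t\sum_{j=2}^me^{\gamma_jy_j}$ is close to $e^{y_1}$. Choose $t'>0$ with $t'|b_{lj}|<t$ for all $l,j$. Each of the $d+1$ functions $E_0,\ E_0+t'E_1,\dots,E_0+t'E_d$ has the form $E=\sum_{j=1}^mb_je^{\gamma_jy_j}$ with all $b_j>0$.

For such an $E$, the function $\Lambda=\prod_j(1+\eta b_je^{\gamma_jy_j})^{-1}$ is conjunctive logistic, and $(1-\Lambda)/\eta\to E$ uniformly as $\eta\to0$. The SILL dictionary with these $d+1$ functions therefore has a span containing arbitrarily good approximations of a basis of $W$. That span has dimension at most $\dim W$, so the approximations form a basis of it. This defines $\Theta$.

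For the remaining assertions, apply Theorem 2(a) to $G=\operatorname{span}\{1,x_1,\dots,x_n,e^{y_1}\}$ with accuracy $\varepsilon/2$. Then apply Lemma 1 with $Q=X$, $J=\{0\}$ and $\kappa=\varepsilon/38$. ∎

## Appendix B: Closure Error of Polynomial Dictionaries

We prove the claim in Example 1. Place the fixed point at $0$, and let $B=DT(0)$. Suppose $X$ contains the ball of radius $2r$ about $0$ and lies in the ball of radius $r'$. Bernstein's inequality on line segments gives $|\nabla h(x)|\le d\|h\|/r$ for $h\in\Pi_d$ and $|x|\le r$.

Since $\|B^k\|\to\infty$, we can fix $k$ and a vector $v$ with $|v|\le r/8$ and $|B^kv|=\pi r'/2$. Put $u=B^kv/|B^kv|$. Let $d'$ be the largest odd integer not exceeding $d$, and set

$$g_d(x)=\sin\big(d'\arcsin(u\cdot x/r')\big).$$

Up to sign this is a Chebyshev polynomial in $u\cdot x/r'$, so $g_d\in\Pi_d$ and $\|g_d\|\le1$. As $d\to\infty$, we have $T^k(v/d)=B^kv/d+o(1/d)$. Therefore

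$$g_d(T^k(v/d))-g_d(T^k(0))\to1.$$

Let $K$ be an optimal model on $\Pi_d$, and put $\Delta_d=(1+\delta(\Pi_d))^k-1$. By (3), $g_d\circ T^k$ lies within $\Delta_d$ of the polynomial $K^kg_d$, whose norm is at most $1+\Delta_d$. The displayed difference is thus at most $2\Delta_d+(1+\Delta_d)/8$. Hence $\liminf_d\Delta_d\ge7/17$. Since $k$ is fixed, $\liminf_d\delta(\Pi_d)>0$. ∎
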